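# Neural Network Approximation on Unbounded Domains: Four Hidden Layers Are Necessary and Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Yang and Zhang proved that Floor-Exponential-Step (FLES) networks with three hidden layers approximate uniformly continuous functions on bounded subsets of $\mathbb R^d$. We study how far the domain can be enlarged. For $d\ge2$, there is a bounded Lipschitz function on $\mathbb R^d$ that no such network approximates better than the zero function does, whatever its width and weights. Four hidden layers of width $2d$ approximate every bounded uniformly continuous function on $\mathbb R^d$, and unbounded targets require exactly five. Three hidden layers fail on every domain containing superlinearly many balls of a fixed radius. They succeed on every domain of growth $O(R/\ln R)$, and on a convex domain exactly when it stays within bounded distance of a line. For bounded targets the same results hold with the continuous activation functions of Shen, Yang and Zhang. This gives, with three hidden layers, the uniform estimate that they left as future work.

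## 1. Introduction

This paper studies how many hidden layers are needed for uniform approximation on an unbounded domain. Shen, Yang and Zhang (2021) introduced networks with the activation functions
$$\sigma_1(t)=\lfloor t\rfloor,\qquad \sigma_2(t)=2^t,\qquad \sigma_3(t)=\mathbf 1_{\{t-\lfloor t\rfloor\ge1/2\}}.$$
With three hidden layers and width $\max\{d,N\}$, they obtained the error $O(R\sqrt d\,2^{-N})$ for $1$-Lipschitz functions on subsets of $[-R,R]^d$. Their networks read values from the digits of real parameters. Since a real number has infinitely many digits, one may hope to remove the restriction on the domain. We show that this is possible at no cost in depth when $d=1$, and at the cost of exactly one layer when $d\ge2$.

A *FLES network* is a feed-forward network with affine output in which every hidden neuron applies $\sigma_1$, $\sigma_2$ or $\sigma_3$. Further compositions count as further layers. Shen, Yang and Zhang also considered three continuous activation functions. The first, $\varrho_{1,\delta}$, is the continuous function that equals $n-1$ on $[n-1,n-\delta]$ and is affine on $[n-\delta,n]$ for each $n\in\mathbb Z$. The others are
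$$\varrho_2(t)=3^t,\qquad \varrho_3(t)=\min\Big\{1,\max\Big\{0,\,1-\frac{\cos2\pi t}{\cos(4\pi/9)}\Big\}\Big\}.$$
Our lower bounds hold for *mixed networks*, in which each neuron may use any of these six functions, the identity, ReLU, $\mathbf 1_{\{t\ge0\}}$ or $\cos2\pi t$. Identity neurons account for skip connections. As usual, $\omega_f$ is the modulus of continuity of $f$.

**Theorem 1.1.** *(i) Given $f:\mathbb R^d\to[0,1]$ and $N\in\mathbb N^+$, there exists $a\in[0,\frac12)$ such that*
$$|\phi(x)-f(x)|\le2^{-N}+\omega_f(\sqrt d\,2^{-N})\tag{1}$$
*for all $x\in\mathbb R^d$, where*
$$\phi=2^{-N-1}\sigma_1(2^{N+2}u)-2\sigma_1(u)-\tfrac12,\tag{2}$$
$$u(x)=a\,\sigma_2\Big((N+2)\,S\big(\sigma_1(2^Nx)\big)\Big),\qquad S(k)=\sum_{i=1}^d\big(4^{2dk_i+2i}+4^{-2dk_i+2i-1}\big).$$
*This is a FLES network with four hidden layers, of widths $d,2d,1,2$.*

*(ii) If $d\ge2$, there is a $1$-Lipschitz $f:\mathbb R^d\to[-1,1]$ such that $\sup|\phi-f|\ge1$ for every mixed network $\phi$ with three hidden layers.*

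The obstruction in (ii) is the growth of the domain. For $E\subseteq\mathbb R^d$ and $\rho\ge0$, let $\mathcal P_\rho(E,R)$ be the largest size of a $1$-separated set of points $z$ such that $|z|\le R$ and the closed ball $B(z,\rho)$ lies in $E$. Put $h_2(R)=\ln R$ and $h_3(R)=R$.

**Theorem 1.2.** *Let $L\in\{2,3\}$, and suppose that $\limsup_{R\to\infty}\mathcal P_\rho(E,R)/h_L(R)=\infty$ for some $\rho\in(0,1]$. Then there are $1$-Lipschitz functions $f$ and $g$, with $|f|\le1$, such that*
$$\sup_E|\phi-f|\ge1\qquad\text{and}\qquad\sup_E|\psi-g|=\infty$$
*for all mixed networks $\phi$ with $L$ hidden layers and $\psi$ with $L+1$ hidden layers.*

The linear threshold for $L=3$ cannot be lowered. Up to a logarithm, it is the threshold for domains of every shape.

**Theorem 1.3.** *Suppose that $E$ lies within bounded distance of a line, or that $\mathcal P_0(E,R)=O(R/\ln R)$. Given $f:E\to[0,1]$ and $N\in\mathbb N^+$, some FLES network with three hidden layers, of widths $d,2d,2$, satisfies (1) on $E$.*

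**Corollary 1.4.** *Let $E$ be unbounded and convex. The least number of hidden layers with which FLES networks uniformly approximate all bounded uniformly continuous functions on $E$ is three if $E$ lies within bounded distance of a line, and four otherwise. In the second case, the least number for all uniformly continuous functions is five.*

Section 2 interprets these results and compares them with earlier work. Section 3 contains their proofs. Continuous activation functions are treated in Section 4, and Section 5 concludes.

## 2. Discussion

### 2.1. Scope of the results

The results concern approximation error with exact real parameters, and we make no claim about training. A function on an unbounded domain generally carries infinitely much information at a fixed accuracy, so the constructions need infinite precision. The lower bounds allow infinite precision as well. They also allow the width, the weights and the placement of the activation functions to depend on the target.

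### 2.2. Connection between depth and VC-dimension

FLES networks already have infinite VC-dimension with one hidden layer, so this invariant cannot distinguish three layers from four. We count instead the sign patterns available within distance $R$ of the origin. For example, as $a$ varies, $\sigma_3(a2^{k_1}3^{k_2})$ produces only $e^{O(R)}$ patterns on $\{1,\dots,R\}^2$, out of $2^{R^2}$.

For general networks, counting patterns on points cannot work. On $\mathbb Z^d$ the first layer in Theorem 1.1(i) is unnecessary, so three hidden layers realize every pattern there. We must therefore count patterns that persist on balls. The key fact is that an input to the third layer cannot be both very large and nearly constant.

### 2.3. Discussion on the literature

On a cube, Yarotsky (2021) obtained arbitrary accuracy at fixed size from the floor and an analytic activation function. Zhang, Shen and Yang (2022) did so with one continuous activation function and eleven hidden layers. Cheng, Wang and Wang (2026) gave an explicit floor-exponential network of widths $d,1,2$, which reads a digit with two floors as in (2). Yarotsky (2023) proved non-universality for several families of bounded size. Theorem 1.2 has no restriction on size.

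On $\mathbb R^d$, van Nuland (2024) described the uniform closure for continuous activation functions with finite limits at $\pm\infty$. That closure stops growing at two hidden layers and does not contain $\sin x_1$. Laczkovich and Ruzsa (2000) constructed elementary formulas that approximate uniformly on the whole line. We know of no earlier determination of the depth that FLES networks need on an unbounded domain.

Several tools are borrowed. Bit extraction goes back to Bartlett, Maiorov and Meir (1998), and the use of o-minimality for networks to Macintyre and Sontag (1993). Interpolation along lacunary sequences is classical, as is the Fejér-kernel proof of Kronecker's theorem (see Gonek and Montgomery, 2016).

Theorem 1.3 needs a lower bound for integer combinations of monomials at a typical point. The estimates of Nesterenko (1974), Amoroso (1990) and Mikhailov (2007) have a power of the degree in the exponent, whereas we need the number of monomials. Proposition 3.5 provides this. It uses covolumes of sublattices in the spirit of Kleinbock and Margulis (1998), with constants independent of the dimension.

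## 3. Theoretical Analysis

Section 3.2 derives the main results from Theorems 3.2 and 3.3. These two theorems are proved in Sections 3.3–3.5.

### 3.1. Notations

- $|\cdot|$ is the Euclidean or Hermitian norm, $|\cdot|_\infty$ is the maximum norm, and $B_R=B(0,R)$.
- $\{t\}=t-\lfloor t\rfloor$, and $\|t\|$ is the distance from $t$ to $\mathbb Z$. Scalar functions act on vectors entrywise.
- An *exponential polynomial* is a real-valued finite sum of terms $p(x)e^{\zeta\cdot x}$, where $p$ is a polynomial and $\zeta\in\mathbb C^d$.
- An *exponential sum with $m$ terms* is a function $\sum_{j\le m}b_je^{w_j\cdot x}$ with real $b_j,w_j$. One layer of $m$ exponential neurons computes it.
- A family of reals $(\lambda_k)_{k\in A}$ is *$\eta$-flexible* if, for all reals $(y_k)_{k\in A}$, some $a\in\mathbb R$ satisfies $\|a\lambda_k-y_k\|\le\eta$ for all $k\in A$.
- *Definable* means first-order definable in the real field with $\exp$ and the restricted analytic functions. This structure is o-minimal (van den Dries and Miller, 1994).

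We use two consequences of o-minimality (van den Dries, 1998, Chapters 3, 5 and 7).

**(O1)** In a definable family of subsets of $\mathbb R$, the number of components is bounded. In a definable family of functions on an interval, each member is $C^2$, with first and second derivatives of constant sign, between boundedly many points.

**(O2)** Given a definable family of subsets of $\mathbb R^m$, there is $C$ such that its members have at most $|\Pi|^C$ different intersections with any finite set $\Pi$ of size at least two.

### 3.2. Proof of Theorems 1.1–1.3 and Corollary 1.4

**Lemma 3.1.** *(a) Let $\lambda_1>0$ and $\lambda_{j+1}\ge\lambda_j/\eta_j$, where $0<\eta_j\le\frac12$. For any reals $y_j$, some $a\in[0,2/\lambda_1]$ satisfies $\|a\lambda_j-y_j\|\le\eta_j$ for all $j$.*

*(b) For distinct $k,k'\in\mathbb Z^d$, we have $S(k)\ge1+|k|_\infty$ and $|S(k)-S(k')|\ge1$.*

*Proof.* (a) The solutions of the $j$-th inequality form closed intervals of length $2\eta_j/\lambda_j\ge2/\lambda_{j+1}$, repeated with period $1/\lambda_j$. Each of them contains an interval of solutions of the next inequality. Take a nested sequence starting inside $[0,2/\lambda_1]$.

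(b) The first inequality is clear. The $2d$ exponents in $S(k)$ lie in distinct classes modulo $2d$. If $k_i\ne k_i'$, neither exponent involving $k_i$ occurs in $S(k')$, and one of them is positive. So the largest exponent $m$ occurring in exactly one of the sums is positive, and $|S(k)-S(k')|\ge\frac23 4^m$. ∎

Let $\mathcal N_L$ consist of the mixed networks with $L+1$ hidden layers whose last hidden layer uses only exponentials, ReLU and the identity. It includes all mixed networks with $L$ hidden layers. We say that $\phi$ *realizes* $\epsilon\in\{\pm1\}^Z$ if $\epsilon_z\phi>0$ on $B(z,\rho)$ for every $z\in Z$.

**Theorem 3.2.** *Fix $L\in\{2,3\}$ and $\rho\in(0,1]$. There are classes $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ with union $\mathcal N_L$, and constants $C_i$, with the following property. For every $R\ge2$ and every $1$-separated $Z\subseteq B_R$, the members of $\mathcal F_i$ realize at most $\exp(C_ih_L(R))$ patterns on $Z$.*

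**Theorem 3.3.** *Let $A\subseteq\mathbb Z^d$ satisfy $|A\cap B_R|=O(R/\ln R)$. For every $\eta>0$, some exponential sum with $2d$ terms is $\eta$-flexible on $A$.*

*Proof of Theorem 1.2.* Choose successively radii $R_i$ and sets $Z_i\subseteq B_{R_i}$ of centers of $\rho$-balls in $E$, such that:

- each point of $Z_i$ has distance at least $2(i+1)$ from all other points of $Z_1\cup\dots\cup Z_i$, and the sets are disjoint;
- $|Z_i|\ln2>C_ih_L(R_i)$.

This is possible by the hypothesis. Removing a fixed ball from a $1$-separated set costs boundedly many points, and thinning the rest costs a constant factor.

Choose a pattern $\epsilon$ on each $Z_i$ that $\mathcal F_i$ does not realize, and put
$$g(x)=\sum_i\sum_{z\in Z_i}\epsilon_z\max\{0,\,i+1-|x-z|\},\qquad f=\max\{-1,\min\{1,g\}\}.$$
The cones do not overlap, so both functions are $1$-Lipschitz. Let $\phi\in\mathcal N_L$. For all large $i$ there are $z\in Z_i$ and $x\in B(z,\rho)$ with $\epsilon_z\phi(x)\le0$, while $\epsilon_zg(x)\ge i$. Hence $\sup_E|\phi-f|\ge1$ and $\sup_E|\phi-g|=\infty$.

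Finally, a mixed network with $L+1$ hidden layers differs from a member of $\mathcal N_L$ by a bounded function. Indeed, in its last hidden layer we may replace $\sigma_1$ and $\varrho_{1,\delta}$ by the identity and delete the bounded neurons. ∎

*Proof of Theorems 1.1 and 1.3.* Theorem 1.1(ii) is a case of Theorem 1.2. For the upper bounds, let $\eta=2^{-N-2}$ and $A=\{\lfloor2^Nx\rfloor:x\in E\}$, with $E=\mathbb R^d$ in Theorem 1.1. For $k\in A$, choose $x_k\in E$ with $\lfloor2^Nx_k\rfloor=k$, and put $y_k=\frac14+\frac12f(x_k)$.

Suppose $(\lambda_k)_{k\in A}$ is $\eta$-flexible. Take the corresponding $a$, and put $u(x)=a\lambda_k$ with $k=\lfloor2^Nx\rfloor$. Then $|\{u\}-y_k|\le\eta$. The function (2) is within $2\eta$ of $2\{u\}-\frac12$, and hence within $4\eta$ of $f(x_k)$. This proves (1). It remains to supply $\lambda$.

- For $E=\mathbb R^d$, take $\lambda_k=2^{(N+2)S(k)}$. Lemma 3.1 applies to these numbers in increasing order, and gives $a\in[0,\frac14]$.
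- If $E$ is near a line, a rigid motion absorbed in the first layer makes $A\subseteq\mathbb Z\times[-r,r]^{d-1}$ for an integer $r$. Then $m(k)=\sum_i(2r+1)^{d-i}k_i$ is injective on $A$. Take $\lambda_k=b^{2m(k)}+b^{1-2m(k)}$ with $b=2/\eta$. The integers $\max\{2m,1-2m\}$ are distinct, so Lemma 3.1(a) applies.
- If $\mathcal P_0(E,R)=O(R/\ln R)$, then $|A\cap B_R|=O(R/\ln R)$, and Theorem 3.3 applies. ∎

*Proof of Corollary 1.4.* Work in the affine hull of $E$, and assume $B(0,2\rho)\subseteq E$. By convexity, $B(y/2,\rho)\subseteq E$ for all $y\in E$. Also, $E$ contains a ray $[0,\infty)v$ with $|v|=1$. So Theorem 1.2 applies with $L=2$.

Suppose $E$ is not within bounded distance of $\mathbb Rv$. For every $T$ it contains a point $y$ at distance at least $T$ from this line. For $R\ge|y|$, the triangle with vertices $0,Rv,y$ lies in $E\cap B_R$ and has area at least $RT/2$. Thus $\mathcal P_\rho(E,R)\ge RT/(8\pi)$, and Theorem 1.2 applies with $L=3$.

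It remains to show that five hidden layers suffice for a uniformly continuous $f$. Such a function has at most linear growth on $E$. Choose a fine grid and representatives $x_k$ as above, and choose $C>0$ with $|f(x_k)|\le CS(k)/4$. Then
$$f(x_k)=CS(k)\big(2^{\tau_k-1/2}-1\big)\qquad\text{with }\tau_k\in[0.08,0.83].$$
For $K\ge4$, apply Lemma 3.1 to $\lambda_k=2^{KS(k)^2}$ and $\eta_k=2^{-KS(k)}$. We obtain $a$ such that
$$CS(k)\big(2^{\,a\lambda_k-\lfloor a\lambda_k\rfloor-1/2}-1\big)$$
is within $CS(k)\eta_k\le C2^{-K}$ of $f(x_k)$.

This expression is a five-hidden-layer network. Layer 1 computes $k$, and floor neurons copy it forward. Layer 2 gives $S(k)^2$. Layer 3 gives $\lambda_k$ and again $S(k)^2$. Layer 4 gives $\lfloor a\lambda_k\rfloor$ and again $\lambda_k$. Layer 5 consists of $4d$ exponentials. ∎

### 3.3. Proof of Theorem 3.2

The plan has three parts.

1. We certify that a network takes a given sign somewhere in a ball, using a definable condition on its parameters and on a short list of integers.
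2. We count patterns by applying (O2) to these certificates.
3. We use a differential equation to show that integers of size $e^{O(h_L(R))}$ suffice.

Call $u:[0,1]\to\mathbb R^n$ *$(K,H)$-tight* if the following holds. Whenever $\xi\in\mathbb Z^n$, $|\xi|_\infty\le K$, and $\lfloor\xi\cdot u\rfloor$ is constant on an interval of length $1/K$, that constant has absolute value at most $H$.

**Proposition 3.4.** *Let $u_\theta:[0,1]\to\mathbb R^n$ and $\chi_\theta:[0,1]\times[0,1)^n\to\{\pm\}$ be definable families, indexed by $\theta\in\Theta$. There are $K$ and definable sets $X^\pm\subseteq\Theta\times\mathbb R^n$ such that:*

*(a) if $(\theta,p)\in X^\epsilon$ and $p\in\mathbb Z^n$, then $\chi_\theta(t,\{u_\theta(t)\})=\epsilon$ for some $t$;*

*(b) if $u_\theta$ is $(K,H)$-tight, then $(\theta,p)\in X^+\cup X^-$ for some $p\in\mathbb Z^n$ with $|p|_\infty\le H$.*

*Proof.* We use induction on $n$. For $n=0$, take $X^\epsilon=\{\theta:\chi_\theta(0)=\epsilon\}$. Let $n\ge1$.

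There is $K_1$ such that every $\chi_\theta$ is constant on some cube of side $1/K_1$. This holds for any definable family of finite colorings. Indeed, by (O1) there is $b$ such that, on every line in the last coordinate direction, some interval $(j/b,(j+1)/b)$ has one color. Color the line by the first such $j$ and its color, and induct on the dimension.

By the Erdős–Turán–Koksma inequality, there is $K_2$ with the following property. Put $\Xi=\{\xi\in\mathbb Z^n:0<|\xi|_\infty\le K_2\}$. A probability measure on $[0,1)^n$ whose Fourier coefficients on $\Xi$ have modulus at most $1/K_2$ gives positive mass to every cube of side $1/K_1$.

We let $X^\epsilon$ consist of two kinds of pairs.

*First kind.* Include $(\theta,p)$, for all $p$, if there are an interval $I$ and a cube $D$ of side $1/K_1$ such that $\chi_\theta=\epsilon$ on $I\times D$, and each $\xi\cdot u_\theta$ with $\xi\in\Xi$ has on $I$ a monotone derivative of modulus at least $K_2/|I|$. Van der Corput's first derivative test gives $|\int_Ie^{2\pi i\xi\cdot u_\theta}|\le|I|/K_2$. So $\{u_\theta(t)\}\in D$ for some $t\in I$, which proves (a) for these pairs.

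*Second kind.* For each primitive $\xi\in\Xi$, fix $T\in GL_n(\mathbb Z)$ with last row $\xi$. Consider the triples $(\theta,I,q)$, with $I$ a closed interval and $q\in\mathbb R$, such that $\xi\cdot u_\theta-q\in[0,1)$ on $I$. Let $\tilde u$ be the first $n-1$ coordinates of $Tu_\theta$ on $I$, and put
$$\tilde\chi(t,\tau)=\chi_\theta\Big(t,\big\{T^{-1}\big(\tau,\ \xi\cdot u_\theta(t)-q\big)\big\}\Big).$$
These families are definable, since the fractional part is applied on a bounded set. Rescale $I$ to $[0,1]$, and let $\tilde K_\xi$ and $\tilde X_\xi^\pm$ be given by induction. Include $(\theta,(\tilde p,q))$ in $X^\epsilon$ if $((\theta,I,q),\tilde p)\in\tilde X^\epsilon_\xi$ for some $I$ and $\xi$. For integer $q$ we have $\tilde\chi(t,\{\tilde u(t)\})=\chi_\theta(t,\{u_\theta(t)\})$, so (a) holds again.

We prove (b). Below, $c$ and $c'$ are positive constants independent of $\theta$. By (O1), there is an interval of length $c$ on which $\chi_\theta$ is constant over a cube of side $1/K_1$, and all $\xi\cdot u_\theta'$ with $\xi\in\Xi$ are monotone and of constant sign.

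If the middle third of this interval gives a pair of the first kind, take $p=0$. Otherwise $|\xi\cdot u_\theta'|<3K_2/c$ at some point of the middle third, for some $\xi\in\Xi$, which we may take primitive. By monotonicity this bound holds throughout an outer third. There $\xi\cdot u_\theta$ is monotone and varies by at most $K_2$. So its floor is a constant $q$ on a closed interval of length $c'$.

If $K$ is large enough in terms of $K_2$, $c'$, the matrices $T$ and the numbers $\tilde K_\xi$, tightness gives $|q|\le H$ and makes $\tilde u$ $(\tilde K_\xi,H)$-tight. The induction hypothesis yields a pair of the second kind. ∎

*Proof of Theorem 3.2.* Write $H=e^{h_L(R)}$. There are countably many architectures, if the numbers $\delta$ are included in the parameter vector $w$. Fix one architecture, and write $\phi_w$ for its output.

**Step 1: Construct the certificates.**

Each activation function is a definable function of $y$ and $\{y\}$, where $y$ is the neuron's input. Let $\theta=(w,z,x^0,x^1,p^0)$, where $x^0,x^1\in B(z,\rho)$ and $p^0$ has one real entry $p^0_\nu$ for each neuron $\nu$ before layer $L$.

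Run the network along $x(t)=(1-t)x^0+tx^1$, using $y-p^0_\nu$ in place of $\{y\}$ at these neurons. Let $\Theta$ be the set of $\theta$ for which all these differences stay in $[0,1)$. Let $u_\theta(t)$ be the vector of inputs to layer $L$. Let $\chi_\theta(t,\tau)$ be $+$ if the output is positive when $\tau$ replaces $\{u_\theta(t)\}$, and $-$ otherwise.

These families are definable. For integer $p^0$ they describe the true computation. Take $K$ and $X^\pm$ from Proposition 3.4, and define
$$Y_w^\epsilon=\{(z,p^0,p):(\theta,p)\in X^\epsilon\text{ for some }x^0,x^1\}.$$
A point of $Y_w^+$ with integer $(p^0,p)$ guarantees that $\phi_w>0$ somewhere in $B(z,\rho)$. Such a point of $Y_w^-$ guarantees that $\phi_w\le0$ somewhere in that ball.

**Step 2: Count the patterns.**

For $C\in\mathbb N^+$, consider the class of those $w$ with the following property: for all $R\ge2$ and $z\in B_R$, the set $Y_w^+\cup Y_w^-$ contains a point $(z,p^0,p)$ whose entries $p^0,p$ are integers of size at most $H^C$.

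Let $\Pi$ be the set of all triples with $z\in Z$ and with integer entries $p^0,p$ of this size. If a member $w$ of the class realizes $\epsilon$, then $\epsilon_z=1$ exactly when $Y_w^+\cap\Pi$ contains a point over $z$. Since $|\Pi|\le H^{O(1)}$, (O2) bounds the number of patterns by $H^{O(1)}$.

Finite unions of these countably many classes give the $\mathcal F_i$, provided that every $w$ belongs to one of them. So fix $w$, and call a quantity *moderate* if it is at most $H^C$ in absolute value, with $C$ independent of $R\ge2$ and $z\in B_R$. By Proposition 3.4(b), it suffices to find $\theta\in\Theta$ over $(w,z)$ such that $p^0$ is a moderate integer vector and $u_\theta$ is $(K,H^C)$-tight.

**Step 3: Derive a differential equation.**

On $B_{R+1}$, the inputs to all neurons before layer $L$ are moderate. So are the outputs of the non-exponential neurons of layer $L-1$, because their activation functions grow at most linearly.

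Give each activation function a set of breakpoints, consisting of $\mathbb Z$ and finitely many of its cosets. This can be done so that, at each breakpoint and between consecutive ones, the function equals one of finitely many exponential polynomials plus a constant of size $O(1+|y|)$.

Consequently, on a segment where no first-layer input crosses a breakpoint, each exponential neuron of layer $L-1$ equals $be^{q(x)}$. Here $b$ is a moderate constant, and $q$ belongs to a fixed list $0=q_0,q_1,\dots,q_r$ of distinct exponential polynomials vanishing at the origin. If $L=2$, the $q_j$ are linear.

Choose a unit vector $v$ such that the functions $q_j(tv)$ are distinct, and let $\partial$ denote differentiation along $v$. Borel's theorem states that exponentials of entire functions with nonconstant pairwise differences are linearly independent (Lang, 1987, Chapter VII). So $1,e^{q_1(tv)},\dots,e^{q_r(tv)}$ have a nonzero Wronskian.

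Let $W_l$ be the signed minor obtained by deleting row $l$ from the matrix $(e^{-q_j}\partial^le^{q_j})_{0\le l\le r,\,1\le j\le r}$. Then
$$\sum_{l=0}^rW_l\,\partial^lU=0\qquad\text{for all }U\in\operatorname{span}\{e^{q_1},\dots,e^{q_r}\}.\tag{3}$$
The Wronskian condition says that $W_0\not\equiv0$; if $r=0$, take $W_0=1$. The $W_l$ are exponential polynomials, and they are constants if $L=2$. In both cases they and their gradients are moderate on $B_{R+1}$.

**Step 4: Choose the segment.**

We have $\sup_{B(z,\rho/2)}|W_0|\ge H^{-C}$. This is clear for $L=2$. For $L=3$, the translates of $W_0$ span a finite-dimensional space on which $\sup_{B(0,\rho/2)}|\cdot|$ is a norm. Translation by $-z$ has operator norm $e^{O(1+|z|)}$ on this space, which gives the bound.

By the gradient estimate, and after increasing $C$, the ball $B(z,\rho)$ contains a segment in direction $v$, of length $H^{-C}$, on which $|W_0|\ge H^{-C}$.

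The first-layer inputs cross $O(1)$ breakpoints on this segment. If $L=3$, then between those crossings the second-layer inputs are moderate and, by (O1), have $O(1)$ monotone pieces. Their floors therefore change a moderate number of times. Pass to a closed subsegment with moderate reciprocal length that avoids all these crossings and changes. Its endpoints and the constant floors $p^0$ define $\theta$.

**Step 5: Verify tightness.**

Let $|\xi|_\infty\le K$, and let $\lfloor\xi\cdot u_\theta\rfloor$ be constant on a subsegment $I$ of relative length $1/K$. By Step 3, $\xi\cdot u_\theta$ is the sum of a moderate function and a function $U$ as in (3). Hence the oscillation $\Omega$ of $U$ on $I$ is moderate.

For $1\le l\le r$ and $T>0$, the set $\{|\partial^lU|>T\}$ has $O(1)$ components in $I$. Here (O1) applies because the restrictions of the $q_j$ to unit segments in direction $v$ lie in a fixed finite-dimensional space of entire functions.

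On a component of length $\ell$, the mean value theorem for $l$-th differences gives $T(\ell/l)^l\le2^l\Omega$. So for some moderate $T$ these sets do not cover $I$. At an uncovered point, (3) and the lower bound on $|W_0|$ show that $U$ is moderate. Therefore the constant $\lfloor\xi\cdot u_\theta\rfloor$ is moderate. ∎

### 3.4. Proof of Theorem 3.3

A sparse set may contain large clusters, on which an exponential sum need not be lacunary. We replace lacunarity by the absence of small integer relations. The following estimate is proved in Section 3.5.

**Proposition 3.5.** *There is an absolute constant $M_0$ with the following property. Let $M\ge M_0$ be an integer, $Q=M^{12}$ and $1\le n\le M$. Let $F:\mathbb R\to\mathbb R^n$ be a polynomial map of degree at most $M$, and let $\mathcal C\subseteq\mathbb Z^n$ consist of vectors of norm at most $M$. Suppose that $\max_I|c\cdot F|\ge1$ for every $c\in\mathcal C$ and every closed interval $I\subseteq[0,1]$ of length $1/Q$. Then, for $t\in[0,1]$ outside a set of measure at most $1/M$,*
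$$|c\cdot F(t)|\ge Q^{-17n}\qquad\text{for all }c\in\mathcal C.$$

*Proof of Theorem 3.3.*

**Step 1: Set up.**

List $A$ as $k_1,k_2,\dots$ so that $r_j=1+|k_j|_\infty$ is nondecreasing. The hypothesis gives $j\ln(2r_j)=O(r_j)$. We choose a large integer $B$, and then a large $\Lambda$. For $w\in\mathbb R^d$, put
$$\lambda_j(w)=e^{\Lambda+w\cdot k_j}\sum_{i=1}^d\big(e^{\Lambda k_{j,i}}+e^{-\Lambda k_{j,i}}\big).$$
Let $\mathcal C_n$ be the set of $c\in\mathbb Z^n$ with $|c_j|\le Bj^2$ for all $j$ and $c_n\ne0$. Call $w$ *$n$-bad* if $|\sum_jc_j\lambda_j(w)|<1$ for some $c\in\mathcal C_n$.

**Step 2: Find $w$ that is not $n$-bad for any $n$.**

Fix $n$, and put $D=(2r_n)^d\ge n$, $M=BD^3$, $Q=M^{12}$ and $v=(1,2r_n,\dots,(2r_n)^{d-1})$. The integers $\nu_j=v\cdot k_j$, $j\le n$, are distinct, and $|\nu_j|\le D$. For $w\in[-1,1]^d$ and $t\in[0,1]$, put $s=\ln(1+t/D)$ and
$$F_j(t)=\tfrac13Q^{-17n}(1+t/D)^D\lambda_j(w+sv).$$
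This is a polynomial in $t$ of degree at most $2D$. Note that $sv\in[0,1]^d$.

We check the hypothesis of Proposition 3.5. An interval $I$ of length $1/Q$ in $t$ contains an $n$-term progression in $s$ with step $h=Q^{-2}$. Let $T_h$ be translation by $h$, and apply $\prod_{j<n}(T_h-e^{\nu_jh})$ to the function $s\mapsto\sum_jc_j\lambda_j(w+sv)$. This kills all terms but the last, which it multiplies by a number of modulus at least $(h/3)^{n-1}$. The coefficients of the operator have absolute sum at most $4^{n-1}$. Hence
$$\max_I\Big|\sum_jc_j\lambda_j(w+sv)\Big|\ge Q^{-3n}e^{(\Lambda-2d)r_n}.$$
Since $n\ln Q=O(r_n)$, a single choice of $\Lambda$ makes the right side at least $3Q^{17n}$ for all $n$.

Proposition 3.5 and $(1+t/D)^D<3$ now show that $w+sv$ is $n$-bad only for a set of $t$ of measure at most $1/M$. Integrate over $w\in[-1,1]^d$. Each translate $[-1,1]^d+sv$ contains $[0,1]^d$, so the $n$-bad points of $[0,1]^d$ have measure at most $2^d/(Bn^3)$.

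For large $B$ these bounds sum to less than $1$. Fix $w$ outside all the bad sets, and write $\lambda_j=\lambda_j(w)$.

**Step 3: Interpolate.**

Let $\kappa(a)$ be the probability density proportional to $(\sin(\pi a/2)/a)^4$, and let $m_2$ be its second moment. The integrals of $\kappa(a)$ and $a^2\kappa(a)$ against $e^{2\pi ia\xi}$ vanish for $|\xi|\ge1$. Given targets $y_j$, define the nonnegative measure
$$d\mu_n=\kappa(a)\prod_{j\le n}\Phi_{Bj^2}(a\lambda_j-y_j)\,da,\qquad\Phi_m(t)=\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)e^{2\pi ilt}.$$
By Step 2, only constant terms contribute when the following integrals are expanded:
$$\int d\mu_n=1,\qquad\int a^2d\mu_n=m_2,\qquad\int\big(1-\cos2\pi(a\lambda_j-y_j)\big)d\mu_n=\frac1{Bj^2}\quad(j\le n).$$
Take $B\ge\eta^{-2}$. Since $1-\cos2\pi t\ge8\|t\|^2$, Markov's inequality shows that
$$\{a:\ a^2\le2m_2,\ \ \|a\lambda_j-y_j\|\le\eta\text{ for all }j\le n\}$$
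has $\mu_n$-measure at least $\frac14$. These compact sets are nested and nonempty, so they have a common point. ∎

### 3.5. Proof of Proposition 3.5

We follow shrinking intervals around $t$ and track the size of $F$ on every subspace spanned by vectors of $\mathcal C$. On a typical interval, this size can fall quickly only if the subspace has large codimension in another one on which $F$ is equally small. That will force the fall to stop early.

Write $\pi_V$ for orthogonal projection onto $V$, extended complex-linearly. Write $\|\cdot\|_I$ for the maximum norm on the closed complex disc with diameter $I$.

**Lemma 3.6.** *Let $\pi_VF\not\equiv0$. There is a set $\mathcal Z_V\subseteq\mathbb C$ of at most $2M^3$ points with the following property. If the midpoint of $I$ has distance more than $M^5|I|/2$ from $\mathcal Z_V$, then:*

*(a) $\|\pi_VF\|_I\le Q\,|\pi_VF(t)|$ for all $t\in I$;*

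*(b) $\|\pi_UF\|_I\le Q^{2s}\|\pi_UF\|_{I'}$ whenever $U\subseteq V$ has codimension $s\ge1$ and $I'\subseteq I$ has length $|I|/Q$.*

*Proof.* Let $g=\pi_VF$, and let $m$ be the dimension of the span of $g(\mathbb R)$. For $1\le i\le m$, put $\Omega_i=g\wedge g'\wedge\dots\wedge g^{(i-1)}$ and $\Delta_i=|\Omega_i|^2$ on the real line, and put $\Delta_0=1$. The $\Delta_i$ are nonzero polynomials of degree at most $2M^2$. Let $\mathcal Z_V$ be the set of their zeros.

Rescale so that $I=[-1,1]$. For large $M$, factoring $\Delta_i$ gives
$$\tfrac12\le|\Delta_i(t)/\Delta_i(0)|\le2\qquad\text{for complex }|t|\le2M^2.$$
Gram–Schmidt applied to $g,g',\dots$ gives the Frenet frame $e_0,\dots,e_{m-1}$, with
$$g=\sqrt{\Delta_1}\,e_0,\qquad e_i'=\kappa_{i+1}e_{i+1}-\kappa_ie_{i-1},\qquad\kappa_i=\frac{\sqrt{\Delta_{i-1}\Delta_{i+1}}}{\Delta_i}.$$
Terms with indices out of range are zero.

Put $k_i=\kappa_i(0)$. Since $\Omega_i=\sqrt{\Delta_i}\,e_0\wedge\dots\wedge e_{i-1}$, Bernstein's inequality on $[-2M^2,2M^2]$ gives
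$$k_i\le\frac{|\Omega_i'(0)|}{|\Omega_i(0)|}\le\frac{M^2}{2M^2}\sqrt2\le1.$$
The $\kappa_i$ extend holomorphically to the unit disc, with $\frac14\le|\kappa_i/k_i|\le4$. So the $e_i$ extend too, and Gronwall's inequality gives $|e_i|\le e^8$ there. This proves (a).

For (b), put $z_i=k_1\cdots k_i\,\pi_Ue_i$, with $z_i=0$ for $i\ge m$. Then
$$z_i'=(\kappa_{i+1}/k_{i+1})\,z_{i+1}-\kappa_ik_i\,z_{i-1}.\tag{4}$$
Let $t_0$ be the midpoint of $I'$, and put $Z=\max_{i\le s}|z_i(t_0)|$. We claim that
$$\|z_{s+1}\|_I\le e^8\sqrt{s+1}\,Z.$$
This is trivial if $s+1\ge m$. Otherwise $e_0(t_0),\dots,e_s(t_0)$ are orthonormal in $V$, so $\sum_{i\le s}|\pi_Ue_i(t_0)|^2\ge1$. The claim follows from $k_i\le1$.

Gronwall's inequality, applied to (4) for $i\le s$, now gives $\|z_0\|_I\le C\sqrt{s+1}\,Z$ with an absolute constant $C$.

Next, let $Z_i$ be the maximum of $|z_i|$ on the disc of radius $(1-i/s)/Q$ about $t_0$. Solving (4) for $z_{i+1}$ and using Cauchy's estimate gives $Z_{i+1}\le4(sQZ_i+4Z_{i-1})$ for $i<s$. Hence $Z\le(20sQ)^s\|z_0\|_{I'}$.

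Finally, $\pi_UF=\sqrt{\Delta_1}\,z_0$, and $2C\sqrt{s+1}\,(20sQ)^s\le Q^{2s}$ for large $M$. ∎

Let $\mathcal L$ be the family of nonzero subspaces spanned by subsets of $\mathcal C$. Write $\det V\ge1$ for the covolume of $V\cap\mathbb Z^n$ in $V$, and define
$$G_V(\xi)=M^{-\dim V}\det V\cdot|\pi_V\xi|\qquad(\xi\in\mathbb C^n).$$

**Lemma 3.7.** *For $U,V\in\mathcal L$, we have $G_{U+V}\le G_U+G_V$.*

*Proof.* By Minkowski's inequality it suffices to treat real $\xi$. Let $W=U\cap V$, and let $\omega$ be the wedge product of a basis of $W\cap\mathbb Z^n$. Extend this basis to bases of $U\cap\mathbb Z^n$ and $V\cap\mathbb Z^n$. Their wedge products have the form $\omega\wedge\alpha$ and $\omega\wedge\beta$, where the factors of $\alpha$ and $\beta$ are projected orthogonally to $W$.

Since $W$ can be completed to $U$ by vectors of $\mathcal C$,
$$|\alpha|=\det U/\det W\le M^{\dim U-\dim W},$$
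and likewise for $\beta$. Contraction with $\xi$ satisfies
$$\iota_\xi(\omega\wedge\alpha\wedge\beta)=\iota_\xi(\omega\wedge\alpha)\wedge\beta\pm\omega\wedge\alpha\wedge\iota_\xi\beta.$$
The product $\omega\wedge\alpha\wedge\beta$ comes from integer vectors forming a basis of $U+V$. So the left side has norm at least $\det(U+V)\,|\pi_{U+V}\xi|$. By Hadamard's inequality, the right side has norm at most
$$|\beta|\det U\,|\pi_U\xi|+|\alpha|\det V\,|\pi_V\xi|.$$
Divide by $M^{\dim(U+V)}$. ∎

*Proof of Proposition 3.5.*

**Step 1: Remove the exceptional set.**

Put $G(V,I)=M^{-\dim V}\det V\,\|\pi_VF\|_I$. Let $V^I$ be the sum of all $U\in\mathcal L$ with $G(U,I)\le G(V,I)$. It contains $V$ and is the sum of at most $n$ of these spaces. By Lemma 3.7,
$$G(V^I,I)\le n\,G(V,I).\tag{5}$$
For fixed $I$ the spaces $V^I$ form a chain, so there are at most $n$ of them.

Divide $I$ into $Q$ equal parts. Call a part *good* if it satisfies the distance condition of Lemma 3.6 for all the spaces $V^I$. At most $n\cdot2M^3(M^5+1)\le3M^9$ parts are not good.

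For $t\in[0,1]$, let $[0,1]=I_0\supseteq I_1\supseteq\dots\supseteq I_n$ be the successive parts containing $t$. Discard $t$ if one of $I_1,\dots,I_n$ is not good. Also discard $t$ if it lies within $MQ^{-n}$ of a complex zero of some $c\cdot F$ with $c\in\mathcal C$. The discarded measure is at most
$$3nM^9/Q+2M^2(3M)^nQ^{-n}\le1/M.$$

**Step 2: Bound the decrease.**

Fix a remaining $t$, and define
$$y_l(V)=\log_QG(V,I_l)+17n-8\dim V.$$
Each $V\in\mathcal L$ contains some $c\in\mathcal C$, so $G(V,I_1)\ge M^{-n-1}\ge Q^{-n}$. Thus $y_0(V)\ge y_1(V)\ge8n$.

We claim that $y_i(V)\ge1$ for all $V\in\mathcal L$ and $i\le n$. Assume this for all indices up to $i$, where $1\le i<n$, and fix $V$. Let $s_l$ be the codimension of $V$ in $V^{I_l}$, and put $\bar y_l=\min\{y_l(V),8n\}$. For $l\le i$, the induction hypothesis and (5) give
$$1\le y_l(V^{I_l})\le y_l(V)+1-8s_l.$$
Hence $8s_l\le\bar y_l$.

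Let $m$ be the least index such that $s_m=0$ or $m=i$. For $l<m$, apply Lemma 3.6(b) to $V\subseteq V^{I_l}$ on $I_{l+1}$. This gives $y_{l+2}(V)\ge y_{l+1}(V)-2s_l$, and so
$$\bar y_{l+2}\ge\bar y_{l+1}-\tfrac14\bar y_l.$$
Since $\bar y_1=\bar y_0$, it follows inductively that $\bar y_{l+1}\ge\frac12\bar y_l$ for all $l\le m$. Therefore $\bar y_{m+1}\ge2$. Indeed, it equals $8n$ if $m=0$, and otherwise it is at least $\frac14\bar y_{m-1}\ge2s_{m-1}$.

If $m=i$, the induction step is complete. Otherwise $V=V^{I_m}$, and Lemma 3.6(a) on $I_{m+1}$ gives $y_{i+1}(V)\ge y_{m+1}(V)-1\ge1$. This proves the claim.

**Step 3: Evaluate at $t$.**

For $c\in\mathcal C$ and $V=\mathbb Rc$, we have $G_V(\xi)\le|c\cdot\xi|$. The claim therefore gives $\|c\cdot F\|_{I_n}\ge Q^{9-17n}$. Every zero of $c\cdot F$ has distance at least $M|I_n|$ from $t$, so
$$\|c\cdot F\|_{I_n}\le(1+1/M)^M|c\cdot F(t)|\le3\,|c\cdot F(t)|.$$
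The proposition follows. ∎

## 4. Approximation with continuous activation functions

For $(\varrho_{1,\delta},\varrho_2,\varrho_3)$, Shen, Yang and Zhang proved an $L^p$ estimate on the cube with $p<\infty$. They noted that their route to a uniform estimate would take $2d+3$ hidden layers. We show that no additional layer is needed, even on unbounded domains. The use of shifted grids is familiar from Kolmogorov's superposition theorem and from Yarotsky (2021). Here the grids are combined by a telescoping sum inside the last hidden layer.

**Theorem 4.1.** *Fix $0<\delta\le\frac1{6d}$. Every bounded uniformly continuous function on $E\subseteq\mathbb R^d$ is a uniform limit of $(\varrho_{1,\delta},\varrho_2,\varrho_3)$-activated networks of width $6d^2$ with four hidden layers. Three hidden layers suffice if $E$ satisfies either hypothesis of Theorem 1.3, and in particular if $E=[0,1]^d$.*

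*Proof.*

**Step 1: Set up.**

Assume $0\le f\le1$. The function $\varrho_3$ is Lipschitz and $1$-periodic. It decreases strictly from $1$ to $0$ on $[\frac34,\frac79]$, and vanishes on $[\frac79,\frac{11}9]$. Write $f=\varrho_3\circ\tau$, where $\tau:E\to[\frac34,\frac79]$ is uniformly continuous. Given $\eta>0$, choose $J$ with $\omega_\tau(\sqrt d/J)\le\eta$.

**Step 2: Store $\tau$ on shifted grids.**

For $m=1,\dots,2d$, put $z^m=Jx+\frac m{2d}$. Call $m$ *exact at $x$* if no coordinate of $z^m$ lies in $(-\delta,0)+\mathbb Z$. In that case $\varrho_{1,\delta}(z^m)=\lfloor z^m\rfloor$.

Take a flexible family $\lambda^m$ from Section 3.2 for the set $\{\lfloor z^m\rfloor:x\in E\}$, and extend it to real arguments by its formula. For a suitable $a_m$, the function $u_m(x)=a_m\lambda^m(\varrho_{1,\delta}(z^m))$ satisfies
$$\|u_m(x)-\tau(x)\|\le2\eta\qquad\text{whenever $m$ is exact at $x\in E$.}$$
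It takes one $\varrho_{1,\delta}$ layer and two $\varrho_2$ layers. Under the hypotheses of Theorem 1.3, one $\varrho_2$ layer is enough.

**Step 3: Construct the gates.**

The function $b(t)=\varrho_{1,\delta}(t+\delta)-\varrho_{1,\delta}(t-\delta)$ is nonnegative. It equals $1$ on $[-\delta,0]+\mathbb Z$ and vanishes outside $(-2\delta,\delta)+\mathbb Z$. Put $n_m=\sum_ib(z_i^m)$.

If $m$ is not exact, then $n_m\ge1$. Since $3\delta\le\frac1{2d}$, each coordinate contributes to at most one $n_m$. So $n_m=0$ for at least $d$ indices.

Choose $K>0$ with $3^{-K}\le\eta$, and put $g_m=3^{-Kn_m}$. If there are two $\varrho_2$ layers, replace $g_m$ by $(3^{g_m}-1)/2$. In either case $0\le g_m\le1$, with $g_m=1$ if $n_m=0$ and $g_m\le\eta$ if $m$ is not exact. Let $G_m=(g_1+\dots+g_m)/(6d)$. Then $G_0=0$ and $G_{2d}\in[\frac16,\frac13]$.

**Step 4: Telescope.**

Define
$$\phi=\sum_{m=1}^{2d}\big[\varrho_3(u_m+G_{m-1})-\varrho_3(u_m+G_m)\big].$$
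If every $u_m$ is replaced by $\tau$, the sum becomes $\varrho_3(\tau)-\varrho_3(\tau+G_{2d})=f$, because $\tau+G_{2d}\in[\frac{11}{12},\frac{10}9]$.

This replacement changes each bracket by at most $4\eta\operatorname{Lip}(\varrho_3)$. For exact $m$, this follows from Step 2. For the other $m$, both versions of the bracket have modulus at most $\eta\operatorname{Lip}(\varrho_3)$. Hence $|\phi-f|\le8d\eta\operatorname{Lip}(\varrho_3)$ on $E$.

The first hidden layer has $6d^2$ neurons, the second at most $4d^2+2d$, and each later one $4d$. ∎

Theorem 1.2 covers these activation functions, so the depths three and four in Corollary 1.4 are exact for them as well.

## 5. Conclusion

The depth that FLES networks need for uniform approximation depends on the growth of the domain. For bounded uniformly continuous targets, the exact depth is three on a line or an infinite tube, and four on every other unbounded convex set. The same depths are attained with continuous activation functions, and in both cases the width depends only on $d$. On $\mathbb R^d$ with $d\ge2$, unbounded targets require exactly five hidden layers.

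Two questions remain open. For domains of arbitrary shape, we do not know whether $O(R/\ln R)$ in Theorem 1.3 can be replaced by $O(R)$. For unbounded uniformly continuous targets on the line, our results show only that the least depth is four or five.
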